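# Differentially Private Approximation of Many Monotone Norms, with Delayed Release over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator of recent data is usually asked for many statistics on many overlapping windows, and these statistics are often sub-additive rather than linear. For counting queries, a small relative error is known to reduce the additive error of differential privacy from polynomial to polylogarithmic. For general monotone norms, the known methods with small relative error still have polynomial additive error.

In this paper, we show that the exponent of this polynomial can be made arbitrarily small. Consider $k$ fractionally sub-additive queries of sensitivity at most one, fixed in advance, on a universe of size $N$. Examples include normalized monotone norms, monotone submodular functions and maximum matching sizes. For all constants $\alpha,\eta>0$, we give an $(\varepsilon,\delta)$-differentially private algorithm that answers every query with relative error $\alpha$ and additive error $k^\eta+\mathrm{poly}(\log(kN/\delta)/\varepsilon)$. If a $\beta$ fraction of the answers may be wrong, additive error $(\log(kN/\delta)/(\alpha\beta\varepsilon))^{O(1/\alpha)}$ suffices. Both statements fail under pure differential privacy, and both fail for general sub-additive queries.

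Consequently, any normalized monotone norm can be released on every sliding window of length $W$, with relative error $\alpha$ and a delay of $W^{1-\Omega(1)}$ updates. The additive error is $W^\eta$, up to polylogarithmic factors and factors polynomial in $1/\varepsilon$. Our results concern accuracy only; the algorithms are not efficient in time or space.

## 1 Introduction

Differential privacy limits what published statistics reveal about any one record. Its cost grows with the number of statistics that a record can influence. When statistics of recent data are published repeatedly, this number is large, since each record belongs to many windows.

We represent a dataset as a vector $x\in\{0,1\}^N$, with $N\ge2$. Two datasets are *neighbors* if they differ in one coordinate.

**Definition 1.1** (Differential privacy [DMNS06]). An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if all neighbors $x,x'$ and events $S$ satisfy
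$$\Pr[\mathcal A(x)\in S]\le e^\varepsilon\Pr[\mathcal A(x')\in S]+\delta .$$

**The sliding window model.** Given a stream of $m$ items from $[n]$, where $n\ge 2$, let $\mathbf f^{(t)}\in\mathbb R^n$ be the frequency vector of the $W$ updates ending at time $t$. Two streams are neighbors if they differ in one update.

Blocki, Lee, Mukherjee and Zhou [BLMZ23] privately release the $L_2$-heavy hitters of a window. They identify the sub-additivity of the norm as the reason that earlier methods fail. Their algorithm adds noise to each released value and applies composition, which is affordable because few values are released. We ask whether sub-additivity is an inherent obstacle when the norms are arbitrary and many values are released.

**Definition 1.2** (Fractionally sub-additive query). A query $g$ is *XOS* if $g(x)=\max_{z\in Z}\langle z,x\rangle$ for a nonempty compact set $Z\subseteq[0,1]^N$. A number $\widehat g$ is an *$(\alpha,E)$-estimate* of $g(x)$ if $|\widehat g-g(x)|\le\alpha g(x)+E$.

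These are the fractionally sub-additive functions [Fei09], scaled to have sensitivity at most one. They include:

- every monotone norm of a window or subpopulation, normalized so that $\|e_i\|\le1$;
- every monotone submodular function with $g(0)=0$ and sensitivity at most one;
- the maximum matching, maximum cut and spectral radius of any prescribed part of a graph whose edges are the records;
- the length of the longest increasing subsequence of any prescribed part of a stream.

### 1.1 Our Contributions

Throughout, $\alpha,\beta,\eta,\varepsilon,\delta\in(0,1/2]$. To the best of our knowledge, the best previous additive error for $k$ general XOS queries, even with a small constant relative error, is $\widetilde O(\min\{\sqrt k,\sqrt{\|x\|_1}\})$ for fixed $\varepsilon$ [DRV10]. Our main result replaces the exponent $1/2$ on $k$ by any positive constant.

**Theorem 1.3.** *For all $\alpha,\eta$ there is a constant $C$ such that, for any XOS queries $g_1,\dots,g_k$ fixed in advance, there is an algorithm with the following guarantees.*

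1. *(Privacy) It is $(\varepsilon,\delta)$-differentially private.*
2. *(Accuracy) On every dataset $x$, with probability at least $1-\delta$, it outputs an $(\alpha,E)$-estimate of every $g_j(x)$, where*
$$E=k^\eta+\left(\frac{\log(kN/\delta)}{\varepsilon}\right)^{C}.$$

On the way, we obtain polylogarithmic error for constant $\alpha$, provided that a small fraction of the answers may be wrong.

**Theorem 1.4.** *For any XOS queries $g_1,\dots,g_k$ fixed in advance, there is an algorithm with the following guarantees.*

1. *(Privacy) It is $(\varepsilon,\delta)$-differentially private.*
2. *(Accuracy) On every dataset $x$, with probability at least $1-\delta$, all but $\beta k$ of its answers are $(\alpha,E)$-estimates, where*
$$E=\left(\frac{\log(kN/\delta)}{\alpha\beta\varepsilon}\right)^{O(1/\alpha)}.$$

Both theorems apply to sliding windows, without any smoothness or symmetry assumption, if the answers may be published in batches.

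**Corollary 1.5.** *Fix $k$ monotone norms on $\mathbb R^n$ with $\|e_i\|\le1$. There are $(\varepsilon,\delta)$-differentially private algorithms on streams that, with probability at least $1-\delta$, output $(\alpha,E)$-estimates of the following.*

1. *Every norm on every window, with delay at most $W^{1-c}$ and $E=(kW)^\eta(\log(kmn/\delta)/\varepsilon)^C$. The constants $c,C>0$ depend only on $\alpha,\eta$.*
2. *All but a $\beta$ fraction of the (norm, window) pairs, with delay at most $\beta W$ and $E=(\log(kmn/\delta)/(\alpha\beta\varepsilon))^{O(1/\alpha)}$.*

Two of our assumptions cannot be dropped. Theorem B.1 shows that additive error $\Omega(\sqrt k)$ is necessary when $\delta=0$. It is also necessary for general monotone sub-additive queries, for any constant $\alpha<1/3$ and small constant privacy parameters. Both bounds hold even if a small constant fraction of the answers may be wrong.

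We do not obtain polylogarithmic error for all queries at once, or release without delay. These problems remain open, as does an efficient implementation.

### 1.2 Related Work

**Linear queries vs. general queries.** Purely additive error must be polynomial even for counting queries [DN03]. Ghazi et al. [GGK+25] achieve relative error $\alpha$ with polylogarithmic additive error for counting queries. This is the closest previous result, and it is stronger than ours on that class. Their algorithm partitions the universe and adds up the answers on the parts, so it relies on linearity. Boosting for queries [DRV10] handles arbitrary low-sensitivity queries, with the polynomial error stated above.

**Norms in the sliding window model.** Smooth histograms [BO07] give small-space $(1+\alpha)$-approximations for the $L_p$ norms. Krauthgamer and Reitblat [KR22] extend the framework to sub-additive functions at the price of a factor of two. They also show that even the top-$k$ norm is not smooth. These algorithms are not private.

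**Previous work on private streams.** Besides [BLMZ23], Epasto et al. [EMM+23] continually release frequency moments on sliding windows through a private smooth histogram. Braverman et al. [BMWZ23] release many *symmetric* norms of one frequency vector. These works obtain small space for specific classes of norms. Relative error under continual release is also studied in [GTZ26, LWY26]. For one arbitrary statistic of sensitivity one, periodic recomputation as in [JRSS23] gives additive error $\widetilde O(W^{1/3})$ without delay.

### 1.3 Overview of Our Techniques

Fix a scale $\tau$ and cap each query at $\tau$. The value of query $j$ is then certified by a vector $z_j$ of total weight at most $\tau$. Call the average of $z_j(i)$ over the queries the *load* of record $i$. At most $r$ records have load above $\tau/r$.

Without these heavy records, we could hope to answer $r\sqrt\tau$ random queries with noise about $\tau^{3/4}$, far below $\alpha\tau$. It is tempting to handle the heavy records separately and add the answers. For a norm, this loses a factor as large as the number of parts.

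**Public surrogates.** We instead replace the heavy records by a public vector that interacts with the remaining records in the same way. A set of $r$ records has a description of about $r\log N$ bits. It can therefore be learned from roughly $r$ answered queries by the exponential mechanism, as in private learning [KLNRS11]. With this surrogate in place we can answer $r\sqrt\tau$ queries, which train a larger surrogate. The use of one generation of answers to train the next resembles [NNSY23].

**Gaps between loads.** The learner also reads the light records, and protects them only if their load is somewhat smaller than $\tau/r$. We give up a narrow band of loads at each stage. By the shifting technique [HM85], one of $O(1/\alpha)$ disjoint choices of bands costs little. This causes the exponent in Theorem 1.4.

**Instability of the heavy records.** The set of heavy records is itself private. Discarding overused records is a familiar idea for counting queries [KMS21], but here the removal of one record changes the loads of others. We remove weight by a proximal step, which is stable in $L_2$. Unfortunately, a unit $L_2$ change can move a query by $\sqrt\tau$, and noise calibrated to this bound would erase our gain.

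**Noise along the gradients.** We add $\langle\nabla f_j,\xi\rangle$ to a smoothed version $f_j$ of query $j$, with one Gaussian vector $\xi$ shared by all queries. This hides the first-order effect of any unit $L_2$ change. Only a second-order term remains, and the proximal step bounds its sum over the queries. As with smooth sensitivity [NRS07], the noise distribution depends on the data.

**From most queries to all queries.** Boosting requires samples from the queries that are currently answered badly, which form a rare and private set. We use an induction on the sample size. If we can draw $\tau^\omega$ samples from any such set, then boosting gives a predictor that is accurate everywhere. This predictor is stable enough to let us draw $\tau^{\omega+1/4}$ samples.

### 1.4 Paper Organization

Section 2 reduces the problem to smooth convex functions at one scale. Section 3 proves Theorem 1.4, and Section 4 proves Theorem 1.3. Appendix A treats sliding windows, and Appendix B gives the lower bounds.

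## 2 Preliminaries

We write $a_+=\max\{a,0\}$. This operation and inequalities between vectors are coordinatewise. The Hamming distance between datasets is $d(x,x')=\|x-x'\|_2^2$.

We write $\operatorname{avg}$ for the average over $j\in[k]$, and $\operatorname{avg}_J$ for the average over a list $J$. We identify a list with its empirical distribution and count repeated entries as separate queries.

An object is *public* if it is computed from earlier private outputs and from coins independent of the data. If a subroutine aborts, the whole algorithm outputs zeros.

### 2.1 Differential Privacy

We use the following standard facts; see [DR14].

**Fact 2.1** (Composition and noise). Under adaptive composition, the parameters $\varepsilon$ and $\delta$ add. Adding $\mathrm{Lap}(s/\varepsilon)$ to a function of sensitivity $s$ is $(\varepsilon,0)$-private, and $\Pr[|\mathrm{Lap}(b)|>tb]=e^{-t}$.

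**Fact 2.2** (Privacy loss). If the loss $\ln(P(o)/P'(o))$ is at most $\varepsilon$ with probability $1-\delta$ over $o\sim P$, then $P(S)\le e^\varepsilon P'(S)+\delta$ for all $S$. For two Gaussians with equal covariance whose means are at Mahalanobis distance $\mu$, the loss has law $\mathcal N(\mu^2/2,\mu^2)$.

**Fact 2.3** (Exponential mechanism [MT07]). Given losses of sensitivity $s$ on a finite set $\mathcal H$, an $(\varepsilon,0)$-private algorithm finds, with probability $1-e^{-t}$, an element whose loss is within $2s(\ln|\mathcal H|+t)/\varepsilon$ of the minimum.

We also use the inequalities of Hoeffding, Azuma and McDiarmid in the following form. A function of $M$ independent variables, with differences bounded by $b/M$, deviates from its mean by $t$ in a given direction with probability at most $e^{-2Mt^2/b^2}$. The same bound compares an average of $M$ adapted variables in $[0,b]$ with the average of their conditional means.

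### 2.2 Smoothed Queries

Fix $\alpha$ and an integer scale $\tau$.

**Definition 2.4** (Regular function). A convex differentiable function $f:\mathbb R^N\to\mathbb R$ is *regular* if its gradient lies in $[0,1]^N$, has $L_1$ norm at most $\tau$, and is $(8/\alpha)$-Lipschitz in $L_2$.

A regular function is nondecreasing, $\tau$-Lipschitz in $L_\infty$ and $\sqrt\tau$-Lipschitz in $L_2$. Convexity gives
$$(f(w)-f(v))_+\le\langle\nabla f(w),(w-v)_+\rangle. \tag{1}$$
With $D=\langle\nabla f(w)-\nabla f(v),w-v\rangle$, convexity and the co-coercivity of Lipschitz gradients give
$$0\le f(w)-f(v)-\langle\nabla f(v),w-v\rangle\le D\le\tfrac8\alpha\|w-v\|_2^2,\qquad \|\nabla f(w)-\nabla f(v)\|_2^2\le\tfrac8\alpha D. \tag{2}$$

For an XOS query $g$, let $Z^\tau$ consist of the vectors $z\ge0$ with $\|z\|_1\le\tau$ that lie below some point of the convex hull of $Z$. Following [Nes05], set
$$f^\tau(v)=\max_{z\in Z^\tau}\ \langle z,v\rangle-\tfrac\alpha{16}\|z\|_2^2 .$$
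Its gradient is the Euclidean projection of $8v/\alpha$ onto $Z^\tau$, so $f^\tau$ is regular. It is also nonnegative.

**Lemma 2.5** (Combining scales). *Let $E$ be a positive integer. Suppose that $|a^\tau-f^\tau(x)|\le\alpha\tau/16$ for every $\tau\in\{E,2E,4E,\dots\}$ below $2N$. Let $\widehat g$ be the largest $a^\tau$ satisfying $a^\tau\ge\tau/4$, or zero if there is none. Then $\widehat g$ is an $(\alpha,E)$-estimate of $g(x)$.*

*Proof.* Restricting an optimal vector to the support of $x$ and scaling it down shows that $\max_{z\in Z^\tau}\langle z,x\rangle=\min\{g(x),\tau\}$. Since $\|z\|_2^2\le\tau$ on $Z^\tau$, we get $|a^\tau-\min\{g(x),\tau\}|\le\alpha\tau/8$.

If $a^\tau\ge\tau/4$, then $a^\tau\le g(x)+\alpha a^\tau/2$. Hence $\widehat g\le(1+\alpha)g(x)$. The lower bound is trivial when $g(x)\le E$. Otherwise some scale lies in $[g(x),2g(x))$, and at that scale $a^\tau\ge(1-\alpha/4)g(x)\ge\tau/4$. ∎

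### 2.3 Sources, Views and Statistics

Our algorithms are applied recursively to reweighted copies of the data.

**Definition 2.6.** A *source* is a public map $X:\{0,1\}^N\to[0,1]^N$ such that $\|X(x)-X(x')\|_2\le\|x-x'\|_2$ for all $x,x'$. Its value on the dataset is private.

An *ensemble* of size $M$ consists of public regular functions $f_1,\dots,f_k$ and sources $w_1,\dots,w_M$. Its *values* and *curvatures* are
$$V_j(x)=\frac1M\sum_sf_j(w_s),\qquad D_j(x,x')=\frac1M\sum_s\langle\nabla f_j(w_s)-\nabla f_j(w_s'),w_s-w_s'\rangle,$$
where $w_s=w_s(x)$ and $w'_s=w_s(x')$. A *view* is an ensemble of size one.

A *statistic of width $p$* has values $\phi_j=\psi_j(V_j^1,\dots,V_j^p)$, where the $V^i$ are ensembles and each $\psi_j$ is public and 1-Lipschitz in $L_\infty$. Its curvature $D_j$ is the sum of the curvatures of its ensembles.

We omit the argument $x$ when it is the true dataset. A *nearby pair* is a pair of neighbors $x',x''$ with $d(x,x')\le\tau^{1/4}$. There are at most $(N+1)^{\tau^{1/4}+1}$ nearby pairs.

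The next lemma is a Lipschitz extension of the kind used in [BBDS13, KNRS13].

**Lemma 2.7** (Losses that depend on a source). *Let $X$ be a source and $Q>0$. Suppose $s:[0,1]^N\to\mathbb R$ is $2\tau$-Lipschitz in $L_\infty$ and $\lambda$-Lipschitz in $L_1$. Then*
$$\bar s(x)=\min_{x'}\{s(X(x'))+Q\lambda\,d(x,x')\}$$
*has sensitivity at most $Q\lambda$, and $s(X(x))-2\tau/Q\le\bar s(x)\le s(X(x))$.*

*Proof.* Only the lower bound needs an argument. The coordinates of $X(x')-X(x)$ that exceed $1/Q$ in absolute value have $L_1$ norm at most $Q\|X(x')-X(x)\|_2^2\le Q\,d(x,x')$. The other coordinates together change $s$ by at most $2\tau/Q$. ∎

## 3 Differentially Private Release of Most Queries

In this section, we prove Theorem 1.4. We first give a release mechanism whose privacy depends on curvature. We then show how to reduce curvature by removing weight from the data, and how to replace the removed weight by a surrogate. Given a parameter $Q$, we write $\Delta=\tau/Q$.

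Fix a statistic $\phi$ and a public set $J\subseteq[k]$. Call a dataset $x$ *safe* if every neighbor $x'$ satisfies
$$\sum_{j\in J:\ \phi_j(x)>-\Delta/2}D_j(x,x')\le\tau^{3/2}.$$
Algorithm 1 checks safety by propose-test-release [DL09].

> **Algorithm 1:** $\mathrm{Release}(\phi,J)$
>
> 1. For each ensemble, of size $M$ say, draw independent $\xi_1,\dots,\xi_M\sim\mathcal N(0,MQ^8I)$ and set
> $$\widetilde V_j=\frac1M\sum_s\big(f_j(w_s)+\langle\nabla f_j(w_s),\xi_s\rangle\big).$$
> 2. For every $j\in[k]$, set $\widehat\phi_j=\psi_j(\widetilde V^1_j,\dots,\widetilde V^p_j)_++\zeta_j$, with independent $\zeta_j\sim\mathcal N(0,\tau^2/Q^6)$.
> 3. Let $\rho$ be the distance from $x$ to the unsafe datasets, capped at $\tau^{1/4}$.
> 4. If $\rho+\mathrm{Lap}(Q^2)>Q^3$, return $(\widehat\phi_j)_{j\in J}$. Otherwise abort.

**Lemma 3.1** (Release under small curvature). *Let $Q\ge\max\{100,8/\alpha,p,\ln k\}$ and $\tau\ge Q^{100}$.*

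1. *Algorithm 1 is $(1/Q,e^{-Q})$-differentially private.*
2. *With probability $1-e^{-Q}/2$, every $j\in[k]$ satisfies $|\widehat\phi_j-(\phi_j)_+|\le\Delta$.*
3. *Suppose every nearby pair satisfies $\sum_{j\in J:\,\phi_j(x)>-\Delta}D_j(x',x'')\le\tau^{3/2}$. Then the algorithm aborts with probability at most $e^{-Q}/2$.*

*Proof.* The argument involves at most $4Qe^Q$ real Gaussian variables. Except with probability $e^{-Q}/2$, each is within $Q$ standard deviations of its mean. We work on this event.

The variable $\widetilde V_j-V_j$ has variance at most $Q^8\tau$. Thus $|\widehat\phi_j-(\phi_j)_+|\le Q^5\sqrt\tau+\tau/Q^2\le\Delta$, which proves item 2.

If $d(x,x')\le\tau^{1/4}$, then $|\phi_j(x')-\phi_j(x)|\le\tau^{5/8}\le\Delta/2$. Under the hypothesis of item 3, every such $x'$ is therefore safe. Hence $\rho=\tau^{1/4}\ge2Q^3$, and item 3 follows.

For privacy, fix neighbors $x,x'$. The test is $(Q^{-2},0)$-private. If $x$ is unsafe, the test passes with probability at most $e^{-Q}$, and the privacy inequality follows.

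Suppose that $x$ is safe. We bound the loss even when all the points $y_s=w_s+\xi_s$ are published. Their laws under $x$ and $x'$ are at squared Mahalanobis distance at most $p/Q^8\le Q^{-6}$.

Given these points, $\widetilde V_j$ is the average of the tangent planes of $f_j$ at $w_s$, evaluated at $y_s$. Let $\widetilde V_j'$ be the same expression with tangent planes at $w_s'$. Then
$$\widetilde V_j-\widetilde V'_j=\frac1M\sum_s\big(f_j(w_s)-f_j(w_s')-\langle\nabla f_j(w_s'),w_s-w_s'\rangle\big)+\frac1M\sum_s\langle\nabla f_j(w_s)-\nabla f_j(w_s'),\xi_s\rangle .$$
Let $D\le Q$ be the curvature of this ensemble at $j$. By (2), the first term lies in $[0,D]$, and the second is a centered Gaussian of variance at most $Q^9D$. So $|\widetilde V_j-\widetilde V'_j|\le Q^6\sqrt D$.

It follows that the two conditional means of $\widehat\phi_j$ differ by at most $Q^6\sqrt{D_j(x,x')}\le Q^7$. If $\phi_j(x)\le-\Delta/2$, both means are zero, because $Q^5\sqrt\tau+Q^7\le\Delta/2$. By safety, the conditional output laws are at squared Mahalanobis distance at most
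$$Q^{12}\tau^{3/2}\cdot Q^6/\tau^2\le Q^{-6}.$$
The total loss is at most $Q^{-2}+2(Q^{-6}/2+Q^{-2})\le1/Q$, and Fact 2.2 applies. ∎

For the rest of this section, fix a view $V_j=f_j(X)$ and integers $T\ge2$ and $B$ with
$$B\ge\max\{100,\ T,\ 8/\alpha,\ \ln(2kN\tau)\},\qquad \tau\ge B^{1000T}. \tag{3}$$
Set $Q=B^4$, $K=Q^{10}$ and $P=K^T\le\tau^{0.04}$.

Let $\mathcal R(r)=\{v:0\le v\le X,\ \|X-v\|_1\le r\}$ be the vectors obtained by removing weight at most $r$. For a distribution $\nu$ on queries, a surrogate $c\ge0$ and a budget $r>0$, define
$$\mathrm{Trim}_\nu(c,r)=\arg\min_{w\ge0}\Big\{\mathbb E_\nu f_j(c+w)+\frac\tau{2r}\|w-X\|_2^2\Big\},$$
$$\mathrm{Ex}_\nu(c,r)=\min_{0\le v\le X}\Big\{\mathbb E_\nu(f_j(c+v)-V_j)_++\frac\tau r\|X-v\|_1\Big\}.$$
The *excess* $\mathrm{Ex}$ measures how much the surrogate inflates the answers when weight can be removed at price $\tau/r$. It is nonincreasing in $r$. We omit the subscript when $\nu$ is uniform on $[k]$.

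**Lemma 3.2** (Trimming). *Let $w=\mathrm{Trim}_\nu(c,r)$ and $\ell=\mathbb E_\nu\nabla f_j(c+w)$.*

1. *We have $w\in\mathcal R(r)$, and $\ell_i\le\tau/r$ whenever $w_i>0$.*
2. *For $0\le v\le X$, we have $\mathbb E_\nu(f_j(c+w)-f_j(c+v))_+\le\frac\tau r\|X-v\|_1$. In particular, $\mathbb E_\nu(f_j(c+w)-V_j)_+\le\mathrm{Ex}_\nu(c,r)$.*
3. *Suppose $c$ is public and $\nu$ is a public list of length at most $\min\{r\sqrt\tau,e^Q\}$. One call to Algorithm 1 gives all values $f_j(c+w)$ on the list to within $\Delta$, with probability $1-e^{-Q}$.*

*Proof.* The optimality condition is $w=(X-\frac r\tau\ell)_+$, which gives item 1. For item 2, use (1). The vector $(w-v)_+$ is at most $X-v$ and vanishes wherever $w$ does.

Let $w',\ell'$ correspond to another value $X'$ of the source. Adding the variational inequalities for the two minimizers gives
$$\langle\ell-\ell',w-w'\rangle+\tfrac\tau r\|w-w'\|_2^2\le\tfrac\tau r\langle X-X',w-w'\rangle .$$
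The first term is nonnegative, so $\|w-w'\|_2\le\|X-X'\|_2$ and $w$ is a source. For neighbors, the first term is the average curvature of the view $f_j(c+w)$, and it is at most $\tau/r$. The total curvature on the list is thus at most $\tau^{3/2}$. Apply Lemma 3.1 to the nonnegative statistic $f_j(c+w)-f_j(c)$. ∎

We next show that the excess can be estimated from a sample, even though the removed weight may depend on that sample.

**Lemma 3.3** (Generalization of the excess). *Fix $c\in[0,Q]^N$, and let $J$ consist of $M\ge r$ independent samples from $\nu$. With probability $1-2e^{-2M/Q^4}$,*
$$\mathrm{Ex}_J(c,r)\le\mathrm{Ex}_\nu(c,r)+\Delta\qquad\text{and}\qquad\mathrm{Ex}_\nu(c,2Qr)\le\mathrm{Ex}_J(c,r)+3\Delta .$$

*Proof.* Each term $(f_j(c+v)-V_j)_+$ lies in $[0,Q\tau]$. The first inequality is Hoeffding's bound at the minimizer for $\nu$.

For the second, let $w=\mathrm{Trim}_\nu(c,2r)$, $\lambda=\tau/(2r)$ and $z=\operatorname{avg}_J\nabla f_j(c+w)$. For $0\le v\le X$,
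$$\langle z,(w-v)_+\rangle\le2\lambda\|X-v\|_1+\sum_{i:w_i>0}(z_i-2\lambda)_+ .$$
By (1), it follows that
$$\mathrm{Ex}_J(c,r)\ge\operatorname{avg}_J(f_j(c+w)-V_j)_+-\sum_{i:w_i>0}(z_i-2\lambda)_+ .$$
If $w_i>0$, then $\mathbb Ez_i\le\lambda$, so $(z_i-2\lambda)_+\le(z_i-\mathbb Ez_i)^2/(4\lambda)$. Also $\operatorname{Var}z_i\le\mathbb Ez_i/M$. The last sum therefore has expectation at most $\tau/(4\lambda M)\le\Delta$. Since $w\in\mathcal R(2r)$,
$$\mathbb E\,\mathrm{Ex}_J(c,r)\ge\mathbb E_\nu(f_j(c+w)-V_j)_+-\Delta\ge\mathrm{Ex}_\nu(c,2Qr)-2\Delta .$$
One sample changes $\mathrm{Ex}_J(c,r)$ by at most $Q\tau/M$, so McDiarmid's inequality completes the proof. ∎

Small excess keeps the answers from being too large. To keep them from being too small, we preserve a public convex *objective* $\Phi$. We require its subgradients to lie in $\mathcal L=\{\ell\in[0,1]^N:\|\ell\|_1\le\tau\}$.

For a shift $\pi\in\{0,\dots,T-1\}$ and $t\ge0$, define
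$$\kappa_t=K^{\pi-tT},\qquad r_t=\frac{\tau}{Q^4\kappa_t},\qquad I_t=(K\kappa_{t+1},\kappa_t],\qquad I_{\ge t}=\bigcup_{s\ge t}I_s .$$
Note that $r_0\le\tau\le r_1$ and $r_{t+1}=Pr_t$. Stage $t$ will replace records with load in $I_t$. The potential at this stage is
$$\Gamma_t(c)=\sup_{(\ell,b)}\Big\{b+\langle\ell,c\rangle+\sum_{i:\ \ell_i\in I_{\ge t}}\ell_iX_i\Big\}.$$
The supremum is over $\ell\in\mathcal L$ and $b\in\mathbb R$ such that $b+\langle\ell,v\rangle\le\Phi(v)$ for all $v$. As a function of $X$, the potential is $\tau$-Lipschitz in $L_\infty$, $\sqrt\tau$-Lipschitz in $L_2$ and $\kappa_t$-Lipschitz in $L_1$.

Let $\mathcal H_t$ be the set of vectors in $\{0,1/Q,\dots,1\}^N$ with at most $r_{t+1}/Q^6$ nonzero entries. Then $\ln|\mathcal H_t|\le2r_{t+1}/Q^5$. Finally, let $r^*=\max\{k,\tau\}$.

> **Algorithm 2:** $\mathrm{Surrogate}(V,\Phi)$
>
> 1. For each shift, release $\Gamma_0(0)+\mathrm{Lap}(Q\sqrt\tau)$. Use the shift with the largest result.
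> 2. Set $c_0=0$. Let $L$ be the largest index with $r_L\le r^*$.
> 3. For $t=0,\dots,L-1$:
>    - Draw a list $J$ of $r_{t+1}$ independent uniform queries.
>    - Release estimates $u_j$ of $f_j(c_t+\mathrm{Trim}_J(c_t,r_t))$ for $j\in J$.
>    - Release $G=\Gamma_t(c_t)+\mathrm{Lap}(Q\sqrt\tau)$.
>    - For $h\in\mathcal H_t$, define the loss
>    $$s_h(X)=\min_{0\le v\le X}\Big\{\operatorname{avg}_J(f_j(c_t+h+v)-u_j)_++\frac{2Q\tau}{r_{t+1}}\|X-v\|_1\Big\}+\big(G-\Gamma_{t+1}(c_t+h)\big)_+ .$$
>    - Form $\bar s_h$ as in Lemma 2.7, with $\lambda=3Q\tau/r_{t+1}$. Choose $h$ by the exponential mechanism with privacy $1/Q$, and set $c_{t+1}=c_t+h$.
> 4. Set $(c,r)=(c_L,r_L)$ and $w=\mathrm{Trim}(c,Q^3r)$. Release estimates $u_j$ of $f_j(c+w)$ for all $j\in[k]$, and return $(c,r,u)$.

**Lemma 3.4** (Learning a surrogate). *Algorithm 2 is $(5/B^3,5Be^{-Q})$-differentially private. Its output satisfies $c\in[0,B]^N$ and $r^*/P<r\le r^*$. The pair $(c,r)$ lies in a set $\mathcal C$ of size at most $e^{5r^*/Q^5}$ that depends only on the numerical parameters. With probability $1-6Be^{-Q}$:*

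1. *$|u_j-f_j(c+w)|\le\Delta$ for all $j$;*
2. *$\mathrm{Ex}(c,r)\le\tau/B^2$ and $\operatorname{avg}(u_j-V_j)_+\le2\tau/B^2$;*
3. *$\Phi(c+w)\ge\Phi((1-1/T)X)-\tau/B^2$.*

*Proof.* We have $L\le\ln r^*\le B$. There are at most $T\prod_t|\mathcal H_t|\le e^{5r^*/Q^5}$ possible pairs, where the product is bounded for each shift by a geometric sum in the exponent. Every release meets the length condition of Lemma 3.2, because $P\le\sqrt\tau$.

*Privacy.* Rewrite the minimum in $s_h$ as a minimum over $y\ge0$, with $v=(X-y)_+$ and penalty proportional to $\|y\|_1$. Keeping $y$ fixed shows that it is $\tau$-Lipschitz in $L_\infty$. Replacing $y$ by $y+(X'-X)_+$ shows that it is $(2Q\tau/r_{t+1})$-Lipschitz in $L_1$. Together with the Lipschitz bounds on $\Gamma_{t+1}$, this verifies the hypotheses of Lemma 2.7. The algorithm therefore composes at most $T+3L+1\le5B$ mechanisms, each $(1/Q,e^{-Q})$-private.

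*The good event.* Except with probability $6Be^{-Q}$, the following all hold.

- Every released number has error at most $\Delta$.
- Every exponential mechanism has error at most $\frac{6Q^3\tau}{r_{t+1}}\cdot\frac{3r_{t+1}}{Q^5}\le\Delta$.
- At every stage, Lemma 3.3 holds for $(c_t,r_t)$ and for all $(c_t+h,\,r_{t+1}/(2Q))$ with $h\in\mathcal H_t$.

We work on this event, which includes item 1.

*The initial potential.* Take a supporting plane $(\ell,b)$ of $\Phi$ at $(1-1/T)X$. Each positive $\ell_i$ lies in $(K^q,K^{q+1}]$ for one negative integer $q$. It is outside $I_{\ge0}$ only for the shift $\pi\equiv q\pmod T$. Some shift therefore omits at most $\langle\ell,X\rangle/T$. The chosen shift satisfies
$$\Gamma_0(0)\ge\Phi((1-1/T)X)-2\Delta .$$

*A candidate with small loss.* Fix a stage $t$ and let $w_t=\mathrm{Trim}_J(c_t,r_t)$. Take $(\ell,b)$ within $\Delta$ of the supremum defining $\Gamma_t(c_t)$, and let $S=\{i:\ell_i\in I_t\}$. Then $|S|\le\tau/(K\kappa_{t+1})=r_{t+1}/Q^6$.

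Let $h$ be the restriction of $w_t$ to $S$, rounded down to multiples of $1/Q$. Let $v$ be the restriction of $w_t$ to the complement of $S$. We have $h\in\mathcal H_t$ and $h+v\le w_t$. So the first term of $s_h(X)$ is at most
$$\Delta+\frac{2Q\tau}{r_{t+1}}(r_t+|S|)\le2\Delta .$$
Moreover, $\sum_{i\in S}\ell_i(X_i-h_i)\le\kappa_tr_t+\tau/Q\le2\Delta$. The same plane thus shows that $\Gamma_{t+1}(c_t+h)\ge\Gamma_t(c_t)-3\Delta$. The second term is at most $4\Delta$, and $s_h(X)\le6\Delta$.

*The selected candidate.* By Lemma 2.7, the selected vector has loss at most $9\Delta$. Both terms of the loss are nonnegative. The second term gives
$$\Gamma_{t+1}(c_{t+1})\ge\Gamma_t(c_t)-10\Delta .$$
By Lemmas 3.2 and 3.3, the estimates released at this stage satisfy $\operatorname{avg}_J(u_j-V_j)_+\le\mathrm{Ex}(c_t,r_t)+2\Delta$. The first term of the loss then gives
$$\mathrm{Ex}(c_{t+1},r_{t+1})\le\mathrm{Ex}_J\Big(c_{t+1},\frac{r_{t+1}}{2Q}\Big)+3\Delta\le\mathrm{Ex}(c_t,r_t)+14\Delta .$$

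*Conclusion.* Since $\mathrm{Ex}(0,r_0)=0$, we get $\mathrm{Ex}(c,r)\le14B\Delta\le\tau/B^2$. The rest of item 2 follows from Lemma 3.2.

For every admissible plane, we have $\Phi(c+w)\ge b+\langle\ell,c\rangle+\sum_{i:\ell_i\in I_{\ge L}}\ell_iw_i$. Hence $\Phi(c+w)\ge\Gamma_L(c)-\kappa_LQ^3r=\Gamma_L(c)-\Delta$. The total loss in item 3 is at most $(10L+3)\Delta\le\tau/B^2$. ∎

One surrogate preserves only one objective. We now use objectives that reward improvements over the current answers.

**Lemma 3.5** (Most values of a view). *There is a $(5/B^2,e^{-B})$-differentially private algorithm that, with probability $1-e^{-B}$, outputs numbers $a_j$ satisfying $|a_j-V_j|\le2\tau/T$ for all but a $4T/B$ fraction of the queries.*

*Proof.* Start with $a_j=f_j(0)$, so that $0\le V_j-a_j\le\tau$. Repeat the following $B$ times: run Algorithm 2 with $\Phi(v)=\operatorname{avg}(f_j(v)-a_j)_+$, and replace each $a_j$ by $\max\{a_j,u_j\}$. The privacy and probability bounds follow from Lemma 3.4.

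By item 2 of that lemma, the final answers satisfy $\operatorname{avg}(a_j-V_j)_+\le2\tau/B$. So the total increase of $\operatorname{avg}a_j$ is at most $\tau+2\tau/B$.

Let $\sigma=\operatorname{avg}(V_j-\tau/T-a_j)_+$ for the final answers. The answers only increase, and $f_j((1-1/T)X)\ge V_j-\tau/T$. By items 1 and 3, every round therefore increases $\operatorname{avg}a_j$ by at least $\sigma-2\tau/B^2$. It follows that $\sigma\le2\tau/B$.

Thus $\operatorname{avg}(|a_j-V_j|-\tau/T)_+\le4\tau/B$, and Markov's inequality gives the claim. ∎

**Proof of Theorem 1.4.** Set
$$T=\lceil32/\alpha\rceil,\qquad B=\Big\lceil\frac{100T}{\beta\varepsilon}\ln\frac{4kN^2}\delta\Big\rceil,\qquad E=B^{1000T}.$$
There are at most $\ln(4N^2)$ scales in Lemma 2.5, and each satisfies (3). At each scale, apply Lemma 3.5 to the view $f_j^\tau(x)$. Over all scales, the privacy parameters sum to at most $(\varepsilon,\delta)$, the failure probabilities to at most $\delta$, and the exceptional fractions to at most $\beta$. Since $2\tau/T\le\alpha\tau/16$, Lemma 2.5 applies to every other query. ∎

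## 4 Differentially Private Release of All Queries

In this section, we remove the exceptional queries. Fix constants $\alpha,\eta$, and consider one integer scale $\tau$, where
$$\Lambda=\Big\lceil\frac C\varepsilon\ln\frac{4kN^2}\delta\Big\rceil,\qquad\max\{k^\eta,\Lambda^C\}\le\tau<2N .$$

The construction has constant recursion depth and involves finitely many constants. These depend only on $\alpha,\eta$, and not on $C$ once $C$ is large. We choose $C$ last, so that every comparison $\Lambda^{O(1)}\le\tau^{\Omega(1)}$ below holds. Note that $\ln\tau\le\Lambda$.

We say *with high probability* for failure probability $\Lambda^{O(1)}e^{-\Lambda}$. We call an algorithm *cheap* if it is $(\tau^{-\Omega(1)},\Lambda^{O(1)}e^{-\Lambda})$-differentially private for every value of its public inputs. A composition of $\Lambda^{O(1)}$ cheap algorithms is cheap.

We first obtain a predictor that is accurate and has small curvature on queries outside its training sample. The stability calculation for gradient steps is as in [HRS16].

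**Lemma 4.1** (Weak predictor). *For every constant $\gamma\in(0,1)$, there is a constant $b>0$ and a cheap algorithm as follows. Its input is a view $V$ and $2M$ public indices, where $\tau\le M\le\tau^{O(1)}$. Its output describes a statistic $H$ that is the maximum of at most $\Lambda$ ensembles. If the indices are independent samples from $\nu$, then with high probability:*

1. *$\Pr_{j\sim\nu}[|H_j-V_j|>\gamma\tau]\le\tau^{-2b}$;*
2. *the curvature of $H$ satisfies $\mathbb E_\nu D_j(x',x'')\le\tau^{1.05}/M$ for every nearby pair.*

*Proof.* Set $T=\lceil7/\gamma\rceil$, $B=\lfloor\tau^{1/(1000T)}\rfloor$, $\theta=\tau/T$ and $n_0=\lceil\log_2B\rceil$. Define $Q,P,\Delta$ as in Section 3. Condition (3) holds with $M$ in place of $k$. We use the following algorithm.

> **Algorithm 3:** $\mathrm{WeakPredictor}(V)$
>
> 1. Let $J$ be the list of the first $M$ indices. Apply Lemma 3.5 to $J$, obtaining labels $a_j$. Set $U=J$.
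> 2. For $i=1,\dots,n_0$:
>    - Run Algorithm 2 on $J$ with $\Phi(v)=\frac1M\sum_{j\in U}f_j(v)$, obtaining $(c^i,r^i,u^i)$.
>    - Remove from $U$ every $j$ with $u^i_j\ge a_j-4\theta$.
> 3. Let $j_0,\dots,j_{M-1}$ be the remaining indices. For each $i$, set $\lambda^i=4Qr^i/(\tau M)$ and define
> $$w^i_0=X,\qquad w^i_{s+1}=\big(w^i_s-\lambda^i\nabla f_{j_s}(c^i+w^i_s)\big)_+ .$$
> 4. Return the description of $H_j=\max_i\frac1M\sum_{s<M}f_j(c^i+w_s^i)$.

Only the first two steps access the data, so the algorithm is cheap.

*Curvature.* Fix $i$ and omit it. We have $1/(\tau P)\le\lambda\le1/Q$. Consider the trajectories $w'_s,w''_s$ of two datasets, and let $D_{j,s}$ be the curvature of $f_j(c+\cdot)$ between them at time $s$. By (2),
$$\|w'_{s+1}-w''_{s+1}\|_2^2\le\|w'_s-w''_s\|_2^2-\lambda D_{j_s,s}.$$
Hence every $w_s$ is a source. For neighbors, $\sum_sD_{j_s,s}\le\tau P$ and $0\le D_{j,s}\le Q$.

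Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\big(Q^{-1}\sum_{s<t}(\frac12\mathbb E_\nu D_{j,s}-D_{j_s,s})\big)$ is a supermartingale. Thus $\sum_s\mathbb E_\nu D_{j,s}\le2\tau P+2Q\sqrt\tau$, except with probability $e^{-\sqrt\tau}$. A union bound over the nearby pairs and a sum over $i$ prove item 2.

*Overestimates.* Apply Lemma 3.3 to all pairs in $\mathcal C$, which does not depend on $J$. Together with Lemma 3.4, this gives $\mathrm{Ex}_\nu(c,2Qr)\le\tau/B^2+3\Delta$. Let $v$ attain this excess; it does not depend on the second sample.

In any coordinate, the gradients applied while that coordinate is positive sum to at most $1/\lambda+1\le2/\lambda$. Therefore
$$\frac1M\sum_s\langle\nabla f_{j_s}(c+w_s),(w_s-v)_+\rangle\le\frac{\tau}{2Qr}\|X-v\|_1 .$$
Each summand lies in $[0,\tau]$. By Azuma's inequality, replacing $j_s$ by an expectation over $\nu$ costs at most $\Delta$. By (1), the expected overestimate of this ensemble is then at most $\tau/B^2+4\Delta$. Summing over $i$ gives $\mathbb E_\nu(H_j-V_j)_+\le2\tau/B$.

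*Underestimates on the sample.* Call a label *good* if $|a_j-V_j|\le2\theta$. At most $4TM/B$ labels are not good. In each round, the three items of Lemma 3.4 imply
$$\sum_{j\in U}(V_j-u_j^i)_+\le\theta|U|+4\tau M/B^2 .$$
A query with a good label stays in $U$ only if $V_j-u^i_j>2\theta$. So the new size of $U$ is at most $|U|/2+5TM/B$, and the final size is at most $11TM/B$. It follows that $\max_iu^i_j\ge V_j-6\theta$ on all but a $15T/B$ fraction of $J$.

For any choice of $v^i\in\mathcal R(4Qr^i)$, define the shortfall
$$\sigma_j=\big(V_j-6\theta-\max_if_j(c^i+v^i)\big)_+\in[0,\tau].$$
The values $u^i$ were released after trimming with budget $Q^3r^i$. So Lemma 3.2 gives $\operatorname{avg}_J(u^i_j-f_j(c^i+v^i))_+\le2\Delta$. Hence $\operatorname{avg}_J\sigma_j\le16T\tau/B$ for every such choice.

*Underestimates under $\nu$.* For each tuple in $\mathcal C^{n_0}$, fix the vectors $v^i$ that maximize $\mathbb E_\nu\sigma_j$. Hoeffding's inequality compares this expectation with the sample average to within $\Delta$, except with probability $e^{-2M/Q^2}$. There are at most $e^{5BM/Q^5}$ tuples. With high probability, the selected tuple thus has $\mathbb E_\nu\sigma_j\le17T\tau/B$ for every choice of the $v^i$.

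Take $v^i=w^i_M$. This vector belongs to $\mathcal R(4Qr^i)$ and lies below every $w_s^i$. We obtain $\mathbb E_\nu(V_j-6\theta-H_j)_+\le17T\tau/B$.

By Markov's inequality, $|H_j-V_j|>7\theta$ has probability at most $19T^2/B$. This proves item 1 with $b=1/(4000T)$. ∎

We next state the hypothesis of our induction.

**Definition 4.2** (Sampler). An *$\omega$-sampler with tolerance $\gamma$* is a cheap algorithm that receives a statistic $\phi$ built from $\Lambda^{O(1)}$ views, and an integer $k'\in[k]$. It outputs $\lceil\tau^\omega\rceil$ indices.

Whenever at most $k'$ queries have $\phi_j(x)>0$, its output must be within total variation distance $\Lambda^{O(1)}e^{-\Lambda}$ of an *ideal* output. An ideal output consists of independent uniform samples from a nonempty random set $A$ that satisfies
$$\{j:\phi_j(x)>\gamma\tau\}\subseteq A,\qquad|A|\le2k'.$$
We write $\mathsf S(\omega)$ if such samplers exist for every constant $\gamma\in(0,1)$ and every constant exponent in the width.

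The set $A$ is not published. In accuracy arguments we replace each call to a sampler by its ideal output, and add the distance to the failure probability. The next lemma is a form of boosting for queries [DRV10].

**Lemma 4.3** (Predictor for all queries). *Assume $\mathsf S(\omega)$ for a constant $\omega\ge5/4$, and fix a constant $\gamma\in(0,1)$. There is a cheap algorithm that takes a view $V$ and $O(\tau^{\omega-0.05})$ public indices, and describes a statistic $H$ of width $O(\Lambda)$. If the indices are independent uniform samples from a set $A_*$, then with high probability:*

1. *$|H_j-V_j|\le\gamma\tau$ for every $j\in[k]$;*
2. *$\operatorname{avg}_{A_*}D_j(x',x'')=O(\tau^{1.1-\omega})$ for every nearby pair.*

*Proof.* Use Lemma 4.1 with tolerance $\gamma/4$ and $M=\lceil\tau^{\omega-0.05}\rceil$, and let $b$ be its constant. Choose an odd constant $R$ with $bR/2>1+1/\eta$. We construct weak predictors $H^1,\dots,H^R$ and return their pointwise median.

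A sampler accepts only statistics built from views. So we form a proxy $\bar H^s$ for each predictor by replacing each of its ensembles with the average of $\Lambda^2$ randomly chosen terms. By Hoeffding's inequality, $|\bar H^s_j-H^s_j|\le\gamma\tau/4$ for all $j$, with high probability.

Let $\theta_s=(\frac12+\frac s{4R})\gamma\tau$. Let $F_{s,i}$ be the set of queries on which at least $i$ of the first $s$ proxies have error greater than $\theta_s$. We maintain
$$|F_{s,i}|\le2^s\tau^{-bi}k, \tag{4}$$
which is immediate when $i=0$ or $i>s$.

To construct $H^{s+1}$, let $A_0=[k]$. For $1\le i\le s$, let $k_i=\min\{k,\lfloor2^s\tau^{-bi}k\rfloor\}$. If $k_i=0$, then $F_{s,i}$ is empty and we skip $i$. Otherwise, call the sampler with bound $k_i$, tolerance $\gamma/(8R)$ and statistic
$$\phi_j=\tfrac12\Big(\text{the $i$-th largest of }|\bar H^1_j-V_j|,\dots,|\bar H^s_j-V_j|\Big)-\tfrac12\theta_s .$$
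This gives samples from a set $A_i$ of size at most $2k_i$. The set contains every query on which at least $i$ of these errors exceed $\theta_{s+1}$.

Train $H^{s+1}$ on the equal mixture of the uniform distributions on $A_*$ and the sets $A_i$. The mixture has at most $R+1$ components. So the new proxy has error above $\gamma\tau/2$ on at most
$$(R+1)\tau^{-2b}|A_i|\le2^s\tau^{-b(i+1)}k$$
members of $A_i$. Every member of $F_{s+1,i+1}$ is one of these or belongs to $F_{s,i+1}$. This proves (4) for $s+1$.

By the choice of $R$, the set $F_{R,(R+1)/2}$ is empty. The median of the proxies therefore has error at most $3\gamma\tau/4$ on every query, which gives item 1. Every mixture puts weight at least $1/(R+1)$ on $A_*$, so item 2 follows from Lemma 4.1. ∎

It remains to turn these predictors into a stronger sampler.

**Lemma 4.4** (Increasing the sample size). *$\mathsf S(5/4)$ holds. For every constant $\omega\ge5/4$, $\mathsf S(\omega)$ implies $\mathsf S(\omega+1/4)$.*

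*Proof.* Let $\omega'$ be the target exponent, and fix a tolerance $\gamma$ and inputs $\phi,k'$ that satisfy the promise. We first find a statistic $\phi^*$ of width $\Lambda^{O(1)}$ such that $|\phi^*_j-\phi_j|\le\gamma\tau/8$ for all $j$, and whose curvature satisfies
$$\sum_{j:\ \phi_j(x)>\gamma\tau/4}D_j(x',x'')\le k'\tau^{1.4-\omega'}\quad\text{for every nearby pair.} \tag{5}$$

In the base case, take $\phi^*=\phi$. Every curvature is $\Lambda^{O(1)}$ by (2), so (5) holds.

In the inductive case, call the $\omega$-sampler on $\phi$ with tolerance $\gamma/4$. This gives samples from a set $A_*$ that has size at most $2k'$ and contains all the indices in (5). There are enough samples to apply Lemma 4.3 separately to each view of $\phi$, with tolerance $\gamma/8$. Substitute the resulting predictors into $\phi$ to obtain $\phi^*$. The sum in (5) is at most $k'\Lambda^{O(1)}\tau^{1.1-\omega}\le k'\tau^{1.4-\omega'}$.

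Now draw $\lceil4\tau^{\omega'}k/k'\rceil$ independent uniform indices, and let $J$ be the set drawn. Run Algorithm 1 on $\phi^*-\gamma\tau/2$ and $J$, with $Q=\lfloor\tau^{1/100}\rfloor$. Then $\Delta\le\gamma\tau/8$. Using the values $\widehat\phi_j$ defined in that algorithm, let
$$A=[k']\cup\{j\in[k]:\widehat\phi_j>\Delta\}.$$
Output the first $\lceil\tau^{\omega'}\rceil$ draws that lie in $A$, and abort if there are too few. This requires only the released values, so the algorithm is cheap.

Every index with $\phi^*_j-\gamma\tau/2>-\Delta$ occurs in (5). For a fixed nearby pair, the total curvature of such draws has expectation at most $5\tau^{1.4}$, and each term is $\Lambda^{O(1)}$. By a Chernoff bound, it exceeds $\tau^{3/2}$ with probability at most $e^{-\tau}$. A union bound over the nearby pairs and Lemma 3.1 show that, with high probability, the release does not abort.

By item 2 of Lemma 3.1, with high probability every $j$ satisfies
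$$\phi_j>\gamma\tau\ \Longrightarrow\ \widehat\phi_j>\Delta\ \Longrightarrow\ \phi_j>0 .$$
Thus $A$ contains the required indices, and $k'\le|A|\le2k'$. The set $A$ is independent of the draws. So the draws that fall in $A$ are independent and uniform on it, and there are enough of them with high probability. ∎

**Proof of Theorem 1.3.** By Lemma 4.4, $\mathsf S(\omega)$ holds for a constant $\omega\ge1/\eta$. Apply Lemma 4.3 to the view $f_j^\tau(x)$, with $A_*=[k]$ and $\gamma=\alpha/32$.

Since $k\le\tau^\omega$, the resulting statistic $H$ has total curvature $O(\tau^{1.1})\le\tau^{3/2}$ on every nearby pair. Algorithm 1, with $J=[k]$ and $Q=\lfloor\tau^{1/100}\rfloor$, therefore releases every $(H_j)_+$ to within $\alpha\tau/32$. As $f_j^\tau\ge0$, we obtain every $f_j^\tau(x)$ to within $\alpha\tau/16$, with high probability.

Do this at every scale of Lemma 2.5, starting from $E=\lceil k^\eta\rceil+\Lambda^C$. There are at most $\Lambda$ scales. For large enough $C$, the composition is $(1/\Lambda,e^{-\Lambda/2})$-differentially private and fails with probability at most $e^{-\Lambda/2}\le\delta$. The theorem follows from Lemma 2.5, after enlarging the constant in its statement. ∎

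## A Delayed Release over Sliding Windows

**Proof of Corollary 1.5.** Divide the windows into batches of at most $b\le W$ consecutive windows, and answer each batch when its last window ends. The delay is less than $b$. A batch depends on fewer than $2W$ updates. We encode these as (time, item) pairs in a universe of size at most $2Wn$.

For $\mathbf f\ge0$, a monotone norm satisfies $\|\mathbf f\|=\max\langle y,\mathbf f\rangle$, where $y$ ranges over the nonnegative vectors in the dual unit ball. Each such vector has $y_i\le\|e_i\|\le1$. So a batch consists of at most $kb$ XOS queries.

One update affects at most $3W/b$ batches, and changing it changes two coordinates in each. By group privacy and composition, it suffices to run every batch with
$$\varepsilon'=\frac{\varepsilon b}{6W},\qquad\delta'=\frac\delta{9m}.$$
The failure probabilities also sum to at most $\delta$.

For the first claim, use Theorem 1.3 with $b=\lceil W^{1-c}\rceil$ and $c=\eta/C$, where $C\ge1$ is the constant in that theorem. For the second, use Theorem 1.4 with $b=\lceil\beta W\rceil$. ∎

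## B Pure Privacy and General Sub-Additive Queries

The following bounds use the standard packing [HT10] and reconstruction [DN03] methods. Here we view datasets as sets.

**Theorem B.1.** *Let $k$ be a sufficiently large power of four.*

1. *There are $k$ XOS queries on a universe of size $k$ with the following property. No $(1,0)$-differentially private algorithm, on every dataset, gives $(1/2,\sqrt k/8)$-estimates of a $7/8$ fraction of them with probability $1/2$.*
2. *There are $k$ monotone sub-additive queries of sensitivity one on a universe of size $2k$ with the following property. If $\alpha<1/3$ and $E<(1-3\alpha)\sqrt k/64$, then no $(0.01,0.01)$-differentially private algorithm, on every dataset, gives $(\alpha,E)$-estimates of a $0.99$ fraction of them with probability $0.99$.*

*Proof.* For the first claim, let $q=\sqrt k$ and take the universe $\mathbb F_q^2$. For each polynomial $p$ of degree less than $q/8$, let $x_p$ be its graph. For $s,a\in\mathbb F_q$, define
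$$g_{s,a}(x)=\max\{|x\cap x_p|:\operatorname{Tr}(a\,p(s))=1\},$$
where the trace is to $\mathbb F_2$ and an empty maximum is zero.

The value at $x_p$ is $q$ if $\operatorname{Tr}(a\,p(s))=1$, and is less than $q/8$ otherwise. A $(1/2,q/8)$-estimate distinguishes these cases. Two distinct polynomials disagree on at least a $7/16$ fraction of these bits, so a $7/8$ fraction of correct estimates identifies $p$.

Each $x_p$ is at distance $q$ from the empty set. Group privacy would therefore give $q^{q/8}e^{-q}/2\le1$, which is false for large $q$.

For the second claim, take the universe $[k]\times\{\pm1\}$. Write $x_b=\{(i,b_i):i\in[k]\}$ for $b\in\{\pm1\}^k$. Let $h_1,\dots,h_k$ be the rows of a Hadamard matrix, set $\tau=\sqrt k/32$, and define
$$g_j(x)=\min\{|x|,\tau\}+\min\{(|x\cap x_{h_j}|-k/2)_+,\tau\}.$$
This function is monotone. It has sensitivity one, since its two terms never increase together.

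To check sub-additivity, consider two sets. If both have size at least $\tau$, their values sum to at least $2\tau$. Otherwise one of them has value equal to its size, and the sensitivity bound applies.

Choose $b$ uniformly and let $S_j=\langle h_j,b\rangle$. Then $g_j(x_b)=\tau$ when $S_j\le0$, and $g_j(x_b)=2\tau$ when $S_j\ge2\tau$. Thresholding the answers gives signs $\sigma_j$ such that $\sigma_jS_j\ge|S_j|-4\tau$ whenever answer $j$ is accurate.

The expected number of inaccurate answers is at most $0.02k$. Using $\mathbb E|S_j|\ge\sqrt{k/2}$, $\sum_jS_j^2=k^2$ and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_j\sigma_jS_j\ge\Big(\frac1{\sqrt2}-\frac18-2\sqrt{0.02}\Big)k^{3/2}>0.29\,k^{3/2}.$$
Flipping $b_i$ changes two coordinates of the dataset, so privacy gives $\mathbb E\,|\mathbb E[b_i\mid\sigma]|\le0.041$. Since $\|\sum_j\sigma_jh_j\|_2=k$, the same expectation is at most $k\sqrt{0.041k}<0.21\,k^{3/2}$, a contradiction. ∎
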